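\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\intset}[2]{[#1,#2]_{\mathbb{N}}}

\title{Nested Cut Learning: A Strongly Polynomial Algorithm\\ for Quadratic Programs in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present Nested Cut Learning, a deterministic algorithm that solves the linearly constrained convex quadratic programs of optimal control exactly, or reports that they have no solution. For any fixed number of states and inputs, the algorithm is strongly polynomial: its operation count is polynomial in the horizon and the number of constraints, and is independent of the numerical data. It needs no constraint qualification, strict complementarity, or distance from infeasibility. The same holds for all convex quadratic programs of bounded treewidth, and hence for all linear programs of bounded treewidth, which settles this case of Smale's ninth problem. The best data-independent bounds previously known to us for these classes are subexponential. The algorithm replaces the value functions of dynamic programming by small relaxations that obey a mistake bound. The main step shows that such a bound can be protected against a large majority of irrelevant inputs at polylogarithmic cost.
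\end{abstract}

\section{Introduction}
A predictive controller must solve a quadratic program (QP) before a fixed deadline, whatever state is measured. The dimensions of this QP are known at design time, but its numbers are not. The active constraints may be nearly dependent, and the problem may be barely feasible. One would therefore like an exact solver whose operation count is a polynomial in the dimensions alone.

We study this question for the following problem.

\medskip\noindent\textbf{Problem 1}:
\begin{equation}\label{eq:p1}
\begin{array}{ll}
\underset{z}{\text{minimize}} & \sum_{i=0}^{N} f_i(z_i,z_{i+1})\\[2pt]
\text{subject to} & A_i z_i+B_i z_{i+1}\succeq g_i,\qquad i\in\intset{0}{N}.
\end{array}
\end{equation}
The vector $z_i\in\R^d$ collects the states and inputs at time $i$, and each $f_i$ is a convex quadratic function, possibly linear. The matrices $A_i$ and $B_i$ are arbitrary and may have any number of rows. Dynamics and other equalities are written as pairs of inequalities. We let $n$ be the total number of rows plus $N+1$.

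Solvers for Problem~1 come in two kinds. The first kind approaches the solution iteratively. Interior-point methods use the banded structure to make each iteration cheap \cite{wright,wang}, but their iteration bounds involve the accuracy or the bit length of the data. The Newton-PIPG method of Luo, Yu, Fazel, and A\c{c}{\i}kme\c{s}e \cite{luo}, which prompted this work, adds Newton steps to an operator-splitting iteration. For polyhedral constraints it stops after finitely many steps, provided that a constraint qualification and strict complementarity hold. No bound on the number of steps is given, and in the landing experiment of \cite{luo} the running time rises sharply near infeasibility. The second kind of solver searches over active sets. Its operation count has a data-independent bound, but the known bounds are superpolynomial.

The banded structure does not remove the classical obstacles for either kind. The Klee--Minty cube \cite{klee}, on which the simplex method can visit exponentially many vertices, is an instance of Problem~1 with $d=1$. The linear programs of \cite{abgj}, on which log-barrier path-following methods need exponentially many iterations, are instances with $d=2$.

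Our main contribution is an algorithm that solves every instance of Problem~1 exactly in $C_d\,n^{O(d)}$ arithmetic operations and comparisons. On rational data, all numbers that it computes have polynomial length. The proof uses only the fact that the problem can be split repeatedly along a few variables, so it applies to all convex QPs of bounded treewidth.

The algorithm is a form of dynamic programming. The value function of a time interval can have exponentially many pieces, so we never compute it. We assign to the interval a \emph{learner}, which shows a small relaxation of the value function, receives a point of this relaxation, and then revises it. A learner has a mistake bound: it cannot be sent a long sequence of points nearly all of which violate one valid inequality. For the whole horizon, this forces a lower bound to reach the optimal value within a number of rounds that is known in advance.

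The difficulty is to build a learner for an interval from learners for its $k$ subintervals. A mistake for the interval may be a mistake for only one subinterval, and we cannot tell which. Each smaller learner thus receives mostly irrelevant points. We show that it suffices to run polylogarithmically many copies of it, which are cloned and discarded on a binary schedule. For every inequality, some surviving copy has received almost exactly the points that violate it. We then take $k$ to be a power of $\log n$. The recursion has $O(\log n/\log\log n)$ levels, so a polylogarithmic loss at each level gives a polynomial total.

\subsection{Related Work}
Smale's ninth problem \cite{smale} asks whether linear inequalities over the reals can be solved in polynomially many arithmetic operations. The answer is known to be positive in fixed dimension \cite{megiddo84}, and when each row or each column has at most two nonzero entries \cite{megiddo83,dadush}. Tardos \cite{tardos} removed the dependence on the cost and the right-hand side, but not on the constraint matrix. For separable convex QPs, there is an extension of her theorem \cite{cui} and a strongly polynomial algorithm for network flows \cite{vegh}. Problem~1 lies outside these classes.

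For bounded treewidth, interior-point methods solve linear programs \cite{dong} and QPs \cite{gu} in nearly linear time, multiplied by logarithms of the accuracy and of size parameters of the feasible set. Recent perturbation bounds for the simplex method also depend on the scale of the data \cite{bach}. The closest data-independent result is that of \cite{cslov} for linear programs of bounded \emph{treedepth}. Its bound is doubly exponential in the treedepth, and the treedepth of Problem~1 grows like $\log N$. As far as we know, the best data-independent bounds for Problem~1 have been the general randomized bounds of \cite{kalai,msw,gartner}, which are exponential in roughly $\sqrt n$.

Several of our tools are borrowed. Mistake bounds and the halving argument are due to Littlestone \cite{littlestone}. Replacing many constraints by a small sample follows Clarkson \cite{clarkson}, and our samples are $\varepsilon$-nets \cite{haussler}. Running copies of a learner on guessed subsequences is used in agnostic online learning \cite{bendavid}, where the number of copies is exponential in the mistake bound. The binary schedule is that of Bentley and Saxe \cite{bentley}. What is new here is the use of that schedule to keep the number of copies polylogarithmic (Lemma~\ref{lem:branch}), and the recursion built on it.

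\subsection{Road Map}
Section~\ref{sec:background} states the main theorem and collects standard tools. Section~\ref{sec:steps} gives three operations on learners. Section~\ref{sec:global} assembles the algorithm and bounds its operation count. Section~\ref{sec:restrict} discusses the assumptions and conic constraints. Section~\ref{sec:impl} bounds the length of the numbers.

\subsection{Notation}
We write $\intset{a}{b}$ for the integers from $a$ to $b$, $\succeq$ for the entrywise order, and $\conv$ for the convex hull. A \emph{halfspace} is a set $\{y: a^\top y<c\}$. We allow $a=0$, so the empty set and the whole space are halfspaces. Tuples may contain repetitions. An \emph{operation} is an addition, subtraction, multiplication, division, comparison, or copy of real numbers. The constants in $O(\cdot)$ are absolute. The letter $C$ denotes constants that depend only on the treewidth bound $\tau$ defined below, and ``$n$ is large'' means that $n$ exceeds such a constant.

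\section{Background}\label{sec:background}
We work with the following more general problem.

\medskip\noindent\textbf{Problem 2}:
\begin{equation}\label{eq:p2}
\begin{array}{ll}
\underset{z}{\text{minimize}} & f(z)=\sum_{j=1}^n f_j(z)\\[2pt]
\text{subject to} & a_j^\top z\ge b_j,\qquad j\in\intset{1}{n}.
\end{array}
\end{equation}
Each $f_j$ is a convex quadratic function. Both $f_j(z)$ and $a_j^\top z$ depend only on a given set $S_j$ of variables, and every variable belongs to some $S_j$. Let $v^\star\in[-\infty,+\infty]$ be the optimal value.

A \emph{tree decomposition} is a tree whose nodes carry sets of variables, called bags, such that each $S_j$ lies in a bag and the bags containing any one variable form a subtree. Problem~2 has \emph{treewidth} at most $\tau$ if it has a tree decomposition whose bags have at most $\tau+1$ elements. Problem~1 has this form with $\tau=2d-1$. To see this, pair each row with the zero cost, pair each cost with the inequality $0\ge0$, and use the path of bags $(z_i,z_{i+1})$.

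The following theorem is proved in Sections~\ref{sec:global} and~\ref{sec:impl}.

\begin{theorem}\label{thm:main}
For every $\tau\ge1$ there is a deterministic algorithm with the following properties. Given an instance of Problem~2 with real data and treewidth at most $\tau$, it reports that the instance is infeasible, reports that it is unbounded, or returns an exact minimizer. It uses at most $Cn^{O(\tau)}$ operations. If the data are rational, every number that it computes has length polynomial in the length of the input.
\end{theorem}

\subsection{Hierarchies and Value Sets}
Let $\Lambda$ be the smallest power of $16$ that is at least $\log_2 n$, and put
\[
k=\Lambda^{1/4},\qquad D=3\tau+4 .
\]
Consider a rooted tree whose leaves are the indices $1,\dots,n$. The variables of a node $\nu$ are those in the sets $S_j$ with $j$ below $\nu$. Such a variable is a \emph{boundary} variable if it also lies in some $S_j$ with $j$ not below $\nu$, and an \emph{interior} variable otherwise.

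\begin{lemma}\label{lem:tree}
For large $n$, one can compute in $Cn^{O(1)}$ operations such a tree in which every node has at most $k$ children and at most $D-1$ boundary variables, and all leaves have the same depth $H=O(\log n/\log\Lambda)$.
\end{lemma}

\begin{proof}
A tree decomposition of width at most $\tau$ can be found in linear time for fixed $\tau$ \cite{bodlaender}. It can be converted to a rooted binary one with logarithmic depth and bags of size at most $3\tau+3$ \cite{bh}. Attach each index $j$ as a leaf below a bag containing $S_j$, using a balanced binary tree of copies of that bag. Delete the nodes that have no index below them. This gives a binary tree of depth $O(\log n)$ in which the boundary of each node lies in its bag. Pad it with nodes having one child, so that all leaves have the same depth and this depth is divisible by $\log_2k$. Then keep only the levels divisible by $\log_2k$.
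\end{proof}

For Problem~1, one can simply take the nodes to be runs of consecutive indices.

Fix a node $\nu$. Write its variables as $(x,u)$, where $x$ is the boundary and $u$ is the interior, and let $f_\nu$ be the sum of the costs below $\nu$. A \emph{pool} at $\nu$ is a finite list of inequalities, each a nonnegative combination of the constraints below $\nu$. A \emph{bundle} is a pool with at most $D$ inequalities. A pool $\A$ defines the convex set
\[
\K_\nu(\A)=\{(x,v): \text{for some } u,\ (x,u)\text{ satisfies }\A\text{ and } f_\nu(x,u)\le v\},
\]
which lies in a space of dimension at most $D$. We say that $\A$ \emph{contains} a point $y=(x,v)$ if $y\in\K_\nu(\A)$. The \emph{value set} $\K_\nu$ is obtained by taking for $\A$ all the constraints below $\nu$. Clearly $\K_\nu\subseteq\K_\nu(\A)$ for every pool $\A$. The root has no boundary variables, and its value set is $\{v\in\R:v\ge v^\star\}$.

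Here and below we use the Frank--Wolfe theorem \cite{frank}: a convex quadratic function that is bounded below on a nonempty polyhedron attains its minimum there. Since the constraints are linear, the minimizer has Karush--Kuhn--Tucker (KKT) multipliers.

\subsection{Elementary Subroutines}
We need four subroutines, all based on enumeration.

\begin{lemma}\label{lem:small}
A convex QP with $p$ variables and $s$ inequalities can be solved in $2^{O(s)}(p+1)^{O(1)}$ operations. The result is a report of infeasibility, a minimizer, or a feasible ray on which the cost is affine with slope $-1$.
\end{lemma}

\begin{proof}
A minimal face of a nonempty polyhedron is an affine subspace, obtained by turning some of the inequalities into equations and deleting the others. A linear system with $s'$ inequalities and any equations can therefore be solved by $2^{s'}$ Gaussian eliminations. Let the QP be $\min\{\frac12u^\top Qu+c^\top u: Au\succeq b\}$. Apply this procedure to the constraints, to the KKT system for each possible active set, and to the system $Qr=0$, $Ar\succeq0$, $c^\top r=-1$. If the last system has no solution, Farkas' lemma gives $u$ and $w\succeq0$ with $Qu+c=A^\top w$. The cost is then bounded below on the feasible set, so either that set is empty or one of the KKT systems has a solution.
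\end{proof}

Lemma~\ref{lem:small} proves Theorem~\ref{thm:main} when $n$ is bounded by a constant, so we assume from now on that $n$ is large. It also tests whether a bundle contains a given point.

\begin{lemma}\label{lem:helly}
Let $E_1,\dots,E_M\subseteq\R^r$ be convex, and let $X$ be a finite set such that every $(r+1)$-tuple of these sets has a common point in $X$. Given the sets $X\cap E_i$, one can compute a point of $\conv X\cap\bigcap_iE_i$ in $(2M|X|)^{O(r^2)}$ operations. If the coordinates in $X$ are rationals with at most $\beta$ bits, those of the result have at most $(2r)^{O(1)}\beta$ bits.
\end{lemma}

\begin{proof}
By Helly's theorem, the polytopes $\conv(X\cap E_i)\subseteq E_i$ have a common point. Each is described by the equations of its affine hull and at most $|X|^r$ facet inequalities. Each of these hyperplanes is determined by at most $r+1$ points of $X$. We find a vertex of the intersection by trying all $r$-tuples of the hyperplanes. Two applications of Cramer's rule give the bound on the length.
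\end{proof}

\begin{lemma}\label{lem:greedy}
Given $R\ge1$ subsets of a finite set $U$, each with more than $\eta|U|$ elements, one can find in $(2R|U|)^{O(1)}$ operations a set of at most $1+\eta^{-1}\ln R$ elements that meets all of them.
\end{lemma}

\begin{proof}
By averaging, some element lies in more than a fraction $\eta$ of the subsets that have not yet been met. Choose it and repeat.
\end{proof}

\begin{lemma}\label{lem:patterns}
Fix a node $\nu$. Each of the following families has at most $CM^{D+2}$ members and can be listed in $(CM)^{O(D)}n^{O(1)}$ operations:
\begin{enumerate}
\item for given points $y_1,\dots,y_M$, the sets $\{i:y_i\in h\}$, where $h$ ranges over all halfspaces;
\item for given bundles $\A_1,\dots,\A_M$, the sets $\{i:y\in\K_\nu(\A_i)\}$, where $y$ ranges over all points.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following result \cite[Chapter~13]{bpr}. The realizable sign vectors of $s$ real polynomials of degree at most $\delta\ge2$ in $r$ variables can be listed in $s^{r+1}\delta^{O(r)}$ operations. For fixed $r$ and $\delta$ and rational coefficients, the numbers involved have polynomial length.

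The first claim follows by applying this result to the polynomials $a^\top y_i-c$ in the variables $(a,c)$.

For the second claim, write a bundle as $A_xx+A_uu\succeq b$. For $t$ in the range of $A_u$, put $\phi(x,t)=\inf\{f_\nu(x,u):A_uu=t\}$. Either $\phi$ is identically $-\infty$, or it is a quadratic polynomial and the infimum is attained. Gaussian elimination decides which case holds and computes $\phi$ and the range. The bundle contains $(x,v)$ exactly when some $t$ in the range satisfies $A_xx+t\succeq b$ and $\phi(x,t)\le v$. This formula has size at most $C$. By quantifier elimination, performed once with the coefficients as free variables, it is equivalent to a Boolean combination of at most $C$ polynomial sign conditions of degree at most $C$. We apply the cited result to the resulting $CM$ polynomials in $(x,v)$.
\end{proof}

\section{Learning Steps for Value Sets}\label{sec:steps}
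We begin by defining the object that replaces a value function.

\begin{definition}
A \emph{cut} of a node $\nu$ is a halfspace disjoint from $\K_\nu$. A \emph{learner} at $\nu$ is a deterministic procedure that runs in rounds. In each round it shows a nonempty list of bundles at $\nu$, receives an input point, and updates its state. An input is \emph{admissible} if every bundle shown in that round contains it. The learner has \emph{bound} $(B,e)$ if, for every admissible sequence of $B$ inputs and every cut $h$, more than $e$ of the inputs lie outside $h$.
\end{definition}

A learner is never told a cut, and its bound must hold for all cuts at once. We agree that a learner with bound $(B,e)$ ignores all inputs after the first $B$. The bundles shown may have no common point. In that case $\K_\nu$ is empty and there is no further admissible input.

\subsection{The Branching Step}
When $e$ is much smaller than $B$, the bound $(B,e)$ restricts only those sequences that lie almost entirely in one cut. The next lemma limits the number of inputs in a cut even when they form a small minority.

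\begin{lemma}\label{lem:branch}
Let $\LL$ be a learner with bound $(B,e)$, where $1\le e\le B$, and let $T=2^L\ge B$. There is a learner $\LL'$ at the same node such that every admissible sequence of $T$ inputs has fewer than $B+e$ terms in any one cut. In each round, $\LL'$ holds at most
\[
P=C\big((T/e)(L+1)^3\big)^{D+2}
\]
copies of $\LL$ and shows all their bundles. An input to $\LL'$ causes at most $P$ duplications of a copy, at most $P$ inputs to copies, and $(CT)^{O(D)}n^{O(1)}$ further operations.
\end{lemma}

\begin{proof}
Denote the inputs by $y_1,\dots,y_T$. Two halfspaces \emph{agree at} $t$ if both contain $y_t$ or neither does. Put $\eta=e/(T(L+1))$.

\emph{Construction.} A \emph{block} of level $i$ is an interval $\intset{j2^i+1}{(j+1)2^i}$. Once all inputs in a block $I$ are known, we compute a sample $Z(I)\subseteq I$ with the following property:
\begin{equation}\label{eq:net}
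\text{two halfspaces that agree on } Z(I)\text{ disagree on at most }\eta|I|\text{ elements of } I.
\end{equation}
To do so, list the sets on which two halfspaces can disagree by Lemma~\ref{lem:patterns}, and apply Lemma~\ref{lem:greedy} to those with more than $\eta|I|$ elements. This gives $|Z(I)|\le C(L+1)/\eta$.

The binary expansion of $t$ partitions $\intset{1}{t}$ into at most $L+1$ blocks of decreasing lengths. We call these blocks \emph{current} at time $t$, and we let $Z_t$ be the union of their samples. Then $|Z_t|\le C(T/e)(L+1)^3$. For a halfspace $g$, put
\[
\pi_t(g)=\{s\in Z_t:y_s\in g\}.
\]
By Lemma~\ref{lem:patterns}, there are at most $P$ distinct sets $\pi_t(g)$. After $t$ inputs, $\LL'$ holds one copy $\LL_t(\pi)$ for each such set $\pi$. At time $0$ it holds one fresh copy.

When $y_t$ arrives, we choose for each set $\pi$ at time $t$ a representative halfspace $g$ with $\pi_t(g)=\pi$. We let $\LL_t(\pi)$ be a duplicate of $\LL_{t-1}(\pi_{t-1}(g))$, and we give it the input $y_t$ if and only if $y_t\in g$. The old copies are then discarded. Only the set $\{s\le t:y_s\in g\}$ is needed here, and Lemma~\ref{lem:patterns} supplies it. Since $\LL'$ shows the bundles of all its copies, every input given to a copy is admissible for that copy.

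\emph{Analysis.} Fix a cut $h$. Put $g_{T+1}=h$. For $t=T,\dots,1$, let $g_t$ be the representative chosen at time $t$ for the set $\pi_t(g_{t+1})$. Then
\begin{equation}\label{eq:agree}
g_t\text{ and }g_{t+1}\text{ agree on }Z_t .
\end{equation}
Tracing back the duplications shows that the copy $\LL_T(\pi_T(h))$ has been given exactly those $y_t$ that lie in $g_t$. We claim that
\begin{equation}\label{eq:hamming}
g_t\text{ and }h\text{ disagree at }t\quad\text{for at most } e\text{ values of } t.
\end{equation}

Let $c_i(t)$ be the last element of the block of level $i$ that contains $t$, so that $c_0(t)=t$ and $c_L(t)=T$. Put $c_{L+1}(t)=T+1$. If $g_t$ and $h$ disagree at $t$, then $g_{c_i(t)}$ and $g_{c_{i+1}(t)}$ disagree at $t$ for some $i\in\intset{0}{L}$.

Fix $i$ and a block $I$ of level $i$. The numbers $c=c_i(t)$ and $c'=c_{i+1}(t)$ are the same for all $t\in I$. If $c=c'$, there is no disagreement. Otherwise, $I$ is the first half of a block of level $i+1$, or $I=\intset{1}{T}$. In both cases $I$ is current at all times $c,\dots,c'-1$. By \eqref{eq:agree}, the halfspaces $g_c$ and $g_{c'}$ agree on $Z(I)$. By \eqref{eq:net}, they disagree on at most $\eta|I|$ elements of $I$. Summing over the blocks and the levels gives at most $(L+1)\eta T=e$ disagreements, which proves \eqref{eq:hamming}.

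Suppose that at least $B+e$ inputs lie in $h$. By \eqref{eq:hamming}, the copy $\LL_T(\pi_T(h))$ has been given at least $B$ inputs, and at most $e$ of the first $B$ lie outside $h$. This contradicts the bound of $\LL$.
\end{proof}

\subsection{The Elimination Step}
Next we pass from the children $\nu_i$ of a node $\nu$ to the node itself. A \emph{joint point} assigns a value to each variable that is a boundary variable of some child, and a number $v_i$ to each child. Joint points form a space of dimension at most $kD$. A joint point determines a point $y_i=(x_i,v_i)$ for each child. It also determines the point $y=(x,\sum_iv_i)$ for $\nu$, because each boundary variable of $\nu$ is a boundary variable of a child. We call the joint point a \emph{lift} of $y$. The lifts of $y$ form an affine subspace.

\begin{lemma}\label{lem:split}
For every cut $h$ of $\nu$, there are cuts $h_i$ of its children such that every lift of every point of $h$ satisfies $y_i\in h_i$ for some $i$.
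\end{lemma}

\begin{proof}
Write $h=\{(x,v):\lambda v+p^\top x<c\}$. For multipliers $w\succeq0$, let $\sigma_i$ be the sum of $w_j(a_j^\top z-b_j)$ over the leaves $j$ below $\nu_i$. An interior variable of $\nu_i$ occurs in no other child and does not occur in $x$.

Suppose first that $\K_\nu$ is empty or that $\lambda=0$. If $\K_\nu$ is empty, Farkas' lemma gives $w\succeq0$ with $\sum_i\sigma_i\equiv-1$. If it is not, Farkas' lemma gives $w\succeq0$ with $\sum_i\sigma_i\equiv p^\top x-c'$ for some $c'\ge c$. In both cases the interior variables of $\nu_i$ have zero coefficients in $\sigma_i$, so $\sigma_i$ is a function of $x_i$. The halfspaces $h_i=\{\sigma_i(x_i)<0\}$ are cuts. On a lift of a point of $h$ we have $\sum_i\sigma_i(x_i)<0$, so some term is negative.

In the remaining case $\K_\nu$ is nonempty and $\lambda\neq0$. Since $v$ can be increased within $\K_\nu$, we have $\lambda>0$, and we scale it to $1$. The minimum $c'$ of $f_\nu+p^\top x$ under the constraints below $\nu$ is at least $c$. Take a minimizer and its multipliers $w$. Let $\ell_i$ be the linearization of the convex function $f_{\nu_i}-\sigma_i$ at this minimizer. Stationarity and complementarity give
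\[
\textstyle\sum_i\ell_i\equiv c'-p^\top x .
\]
As before, $\ell_i$ is a function of $x_i$. Wherever the constraints below $\nu_i$ hold, we have $\ell_i\le f_{\nu_i}-\sigma_i\le f_{\nu_i}$. Hence $h_i=\{v_i<\ell_i(x_i)\}$ is a cut. A lift of a point of $h$ satisfies $\sum_iv_i<c-p^\top x\le\sum_i\ell_i(x_i)$, which gives the claim.
\end{proof}

A piecewise quadratic value function is in general not the maximum of its pieces. The next lemma shows that it is the maximum of the value functions of finitely many bundles.

\begin{lemma}\label{lem:pool}
Given a pool $\A$ of $s$ inequalities at $\nu$, one can compute at most $2^{(3s+2)D}$ bundles at $\nu$ whose sets have intersection $\K_\nu(\A)$. This takes $2^{O(sD)}n^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Write the pool as $A_xx+A_uu\succeq b$, and write $\nabla_uf_\nu=Q_xx+Q_uu+c$. For $J\subseteq\intset{1}{s}$, let $\Gamma_J$ be the cone of all $(x,u,w,\lambda)$ such that
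\begin{equation}\label{eq:cone}
Q_xx+Q_uu+\lambda c=A_u^\top w,\qquad A_xx+A_uu\succeq\lambda b,\qquad w\succeq0,\qquad\lambda\ge0,
\end{equation}
the second condition holds with equality in the rows in $J$, and $w$ vanishes outside $J$. Let $\Gamma=\{w\succeq0:A_u^\top w=0\}$.

Each of these cones is generated by its lineality space, on which $w=0$, and by one vector from each extreme ray modulo that space. An extreme ray is determined by its tight inequalities, so the rays can be listed by Gaussian elimination. Let $W$ consist of $0$ and the $w$-parts of all these generators. Then $|W|\le2^s2^{2s+1}+2^s+1\le2^{3s+2}$. For each $D$-tuple $w^1,\dots,w^D$ from $W$, we output the bundle
\[
(w^l)^\top(A_xx+A_uu-b)\ge0,\qquad l\in\intset{1}{D}.
\]

Every such bundle contains all points of $\K_\nu(\A)$. Conversely, let $(x,v)\notin\K_\nu(\A)$. If no $u$ satisfies the pool at $x$, then Farkas' lemma gives a generator $w$ of $\Gamma$ with $w^\top(A_xx-b)<0$. A bundle that uses $w$ excludes $(x,v)$.

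Otherwise, the minimum of $f_\nu(x,\cdot)$ under the pool is attained, and its value $v'$ exceeds $v$. The KKT conditions give a point $(x,u,w,1)$ of some $\Gamma_J$. The vector $(x,1)$ has at most $D$ coordinates. By Carath\'eodory's theorem, it is a nonnegative combination of the $(x,\lambda)$-parts of at most $D$ generators of $\Gamma_J$. The same combination of the full generators is a point $(x,u',w',1)\in\Gamma_J$. Thus $(u',w')$ is a KKT pair at $x$, and $w'$ is a nonnegative combination of a $D$-tuple from $W$. If $(x,u'')$ satisfies the corresponding bundle, then
\[
f_\nu(x,u'')\ \ge\ f_\nu(x,u'')-w'^\top(A_xx+A_uu''-b)\ \ge\ f_\nu(x,u')=v'>v .
\]
So this bundle excludes $(x,v)$.
\end{proof}

\begin{lemma}\label{lem:elim}
Suppose that the children of $\nu$ have learners that together show at most $M$ bundles. Suppose that, for each of them, every admissible sequence of $T$ inputs has fewer than $T/(2k)$ terms in any one cut. Then $\nu$ has a learner with bound $(T,T/2)$ that shows at most
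\[
M'=M^{kD+1}\,2^{(3s+2)D},\qquad s=(kD+1)D,
\]
bundles. Each of its inputs causes one input to each child.
\end{lemma}

\begin{proof}
For every $(kD+1)$-tuple of bundles shown by the children, take the union of their inequalities. This is a pool at $\nu$ with at most $s$ inequalities. Apply Lemma~\ref{lem:pool} to each of these pools, and show all the resulting bundles.

Let $y=(x,v)$ be an admissible input. Then every one of the pools contains $y$. For each pool, use Lemma~\ref{lem:small} to find $u$ such that $(x,u)$ satisfies the pool and $f_\nu(x,u)\le v$. Let $v_i$ be the value of $f_{\nu_i}$ at this point, and increase $v_1$ until $\sum_iv_i=v$. This gives a lift of $y$. Let $X$ be the set of these lifts.

For a bundle $\A$ shown by the child $\nu_i$, let $E_\A$ be the convex set of joint points with $y_i\in\K_{\nu_i}(\A)$. By construction, every $(kD+1)$-tuple of these sets has a common point in $X$. Lemma~\ref{lem:helly} computes a point of $\conv X$ that lies in all of them. This point is a lift of $y$, and its parts $y_i$ are admissible for the children. We give $y_i$ to the learner at $\nu_i$.

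Fix a cut $h$ of $\nu$, and take the cuts $h_i$ from Lemma~\ref{lem:split}. Each input in $h$ causes an input in $h_i$ for some $i$. Among $T$ inputs, fewer than $k\cdot T/(2k)=T/2$ therefore lie in $h$.
\end{proof}

\subsection{The Thinning Step}
Elimination increases the number of bundles. The last step reduces it again, at the cost of more rounds.

\begin{lemma}\label{lem:thin}
Let $\LL$ be a learner with bound $(T,e)$ that shows at most $M'$ bundles, and suppose that $(M')^{D+1}<2^\Lambda$. There is a learner at the same node with bound $(\Lambda T,e)$ that shows at most $C\log(2M')$ bundles. It gives one input to $\LL$ for every $\Lambda$ inputs that it receives.
\end{lemma}

\begin{proof}
Divide the rounds into windows of length $\Lambda$. During a window, the state of $\LL$ is fixed. Say that a tuple of bundles \emph{excludes} a point if some bundle in the tuple does not contain it. Let $\V$ be the set of $(D+1)$-tuples of bundles shown by $\LL$ that exclude every input received so far in the window. At the start of the window, $|\V|<2^\Lambda$.

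Call a point \emph{heavy} if more than half of the tuples in $\V$ exclude it. By Lemma~\ref{lem:patterns}, we can list the subsets of $\V$ that arise as the set of tuples excluding a heavy point, and there are at most $C(M')^{D+2}$ of them. By Lemma~\ref{lem:greedy}, we can choose at most $C\log(2M')$ tuples in $\V$ so that each heavy point is excluded by a chosen tuple. We show the bundles in these tuples. If there is no heavy point, we show any one bundle of $\LL$.

An admissible input is not heavy, so it removes at least half of $\V$. At the end of the window, $\V$ is empty. This means that every $(D+1)$-tuple of bundles of $\LL$ has a common point among the inputs of the window. Lemma~\ref{lem:helly} gives a convex combination of these inputs that is admissible for $\LL$. We give this point to $\LL$ and start a new window.

Fix a cut $h$. After $T$ windows, more than $e$ of the points given to $\LL$ lie outside $h$. Since $h$ is convex, each of the corresponding windows has an input outside $h$.
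\end{proof}

\section{Finite Convergence for Nested Cut Learning}\label{sec:global}
We now build a learner for each node of the tree in Lemma~\ref{lem:tree}, working up from the leaves. Put
\[
B_i=2\Lambda(4k\Lambda)^i,\qquad e_i=\frac{B_i}{2\Lambda},\qquad T_i=4kB_{i-1}.
\]
All of these numbers are powers of two. The learner at a leaf always shows the single constraint of that leaf. The learner at a node of height $i\ge1$ is built in three stages:
\begin{enumerate}
\item apply Lemma~\ref{lem:branch} with $T=T_i$ to the learner of each child;
\item combine the resulting learners by Lemma~\ref{lem:elim};
\item apply Lemma~\ref{lem:thin} to the combined learner.
\end{enumerate}

Algorithm~\ref{alg:ncl} runs the learner at the root, where an input is a single number. It requires a finite lower bound $v_0\le v^\star$. If the cost is strongly convex, as in \cite{luo}, its unconstrained minimum serves. The general case is handled in the proof of Theorem~\ref{thm:main}.

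\begin{algorithm}[h]
\caption{Nested Cut Learning}\label{alg:ncl}
\begin{algorithmic}[1]
\STATE \textbf{Require} an instance of Problem~2 and a real number $v_0\le v^\star$
\STATE \textbf{Initialize} the learner $\LL$ at the root
\FOR{$t=1,\dots,B_H$}
\STATE \textbf{Minimize} $f$ under each bundle shown by $\LL$, using Lemma~\ref{lem:small}
\IF{some bundle is infeasible}
\STATE \textbf{Return} $+\infty$
\ENDIF
\STATE \textbf{Set} $v_t$ to the largest of $v_0$ and these optimal values
\STATE \textbf{Give} the input $v_t$ to $\LL$
\ENDFOR
\STATE \textbf{Return} $\max_tv_t$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis of Nested Cut Learning}
We first check that the three steps fit together and that their losses multiply to a polynomial.

\begin{theorem}\label{thm:learner}
For large $n$, the learner at a node of height $i$ has bound $(B_i,e_i)$ and shows at most $\Lambda$ bundles. Its initialization and each of its rounds take $n^{O(D)}$ operations. Moreover, $B_H=n^{O(1)}$.
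\end{theorem}

\begin{proof}
Lemma~\ref{lem:tree} gives
\begin{equation}\label{eq:height}
\Lambda^H=n^{O(1)} .
\end{equation}
Hence $B_H=n^{O(1)}$, and $\log_2T_i=O(\Lambda)$ for all $i\le H$.

We prove the first sentence by induction on $i$. At a leaf, every admissible input lies in the value set, and so lies outside every cut. This gives the bound $(2\Lambda,1)=(B_0,e_0)$.

Let $i\ge1$. Since $T_i/e_{i-1}=8k\Lambda$, the number of copies in the branching step is
\[
P\le C(k\Lambda^4)^{D+2}\le\Lambda^{5D+10}.
\]
The branched learners together show at most $M=kP\Lambda\le\Lambda^{5D+12}$ bundles. In $T_i$ rounds, each of them receives fewer than $B_{i-1}+e_{i-1}\le T_i/(2k)$ inputs in any one cut. Lemma~\ref{lem:elim} therefore gives a learner with bound $(T_i,T_i/2)$, and its number $M'$ of bundles satisfies
\[
\log_2M'\le Ck\log\Lambda=C\Lambda^{1/4}\log\Lambda .
\]
For large $n$, Lemma~\ref{lem:thin} applies and leaves at most $\Lambda$ bundles. The resulting bound is $(\Lambda T_i,T_i/2)=(B_i,e_i)$.

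We now count the operations in one round, first leaving out the work inside the copies of the children. Branching takes $n^{O(D)}$ operations, because $T_i=n^{O(1)}$. Elimination applies Lemmas~\ref{lem:pool} and~\ref{lem:small} to $M^{kD+1}$ pools of $Ck$ inequalities. It also applies Lemma~\ref{lem:helly} to $M^{kD+1}$ points in dimension at most $kD$. Its total cost is
\[
\exp(Ck^3\log\Lambda)\,n^{O(1)}=n^{O(1)},
\]
since $k^3\log\Lambda=\Lambda^{3/4}\log\Lambda=o(\log n)$. Thinning takes $(2M'\Lambda)^Cn^{O(1)}=n^{O(1)}$ operations.

Let $U_i$ bound the size of the state, the cost of initialization, and the cost of a round at height $i$. The state consists of at most $kP$ copies of height $i-1$ and $n^{O(D)}$ other numbers. A round duplicates at most $kP$ copies and gives each at most one input. Thus we may take
\[
U_i\le n^{O(D)}+O(kP)\,U_{i-1}.
\]
Since $kP=\Lambda^{O(D)}$, equation \eqref{eq:height} gives $U_H=n^{O(D)}$.
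\end{proof}

\begin{theorem}\label{thm:value}
Algorithm~\ref{alg:ncl} returns $v^\star$ after $n^{O(D)}$ operations.
\end{theorem}

\begin{proof}
The operation count follows from Theorem~\ref{thm:learner}. Each bundle is implied by the constraints. So the answer $+\infty$ is correct whenever it is returned, and $v_t\le v^\star$ in every round. Each $v_t$ is admissible by its definition.

Suppose that the loop finishes. The set $h=\{v\in\R:v<v^\star\}$ is a cut of the root, also when $v^\star=+\infty$. By Theorem~\ref{thm:learner}, some $v_t$ lies outside $h$. Hence $v^\star$ is finite and equals $\max_tv_t$.
\end{proof}

It remains to recover a minimizer and to remove the need for $v_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, operation count]
Suppose first that $v_0$ is given and that Algorithm~\ref{alg:ncl} returns a finite value. Start with $J=\emptyset$. For $j=1,\dots,n$, run the algorithm with the constraints in $J\cup\{j\}$ turned into equations, and add $j$ to $J$ if the optimal value is still $v^\star$. These problems have at most $2n$ inequalities and the same treewidth.

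At the end, some minimizer $z^\star$ is tight on $J$. No such minimizer is tight at an index $j\notin J$, since $j$ would then have been added. Thus $z^\star$ is a local, and hence a global, minimizer of $f$ on the affine set $\{z:a_j^\top z=b_j,\ j\in J\}$. Compute any minimizer $z'$ of $f$ on this affine set by Gaussian elimination. The cost equals $v^\star$ on the segment from $z^\star$ to $z'$. If $z'$ were infeasible, the last feasible point of the segment would be a minimizer that is tight on $J$ and at some $j\notin J$. So $z'$ solves Problem~2.

For the zero cost we may take $v_0=0$. We can therefore solve systems of linear inequalities of treewidth $O(\tau)$ within the stated bound. We use this first to test whether Problem~2 is feasible. If it is, we solve the linear system
\begin{equation}\label{eq:dual}
\textstyle\sum_j\big(\nabla f_j(z)-w_ja_j\big)=0,\qquad w\succeq0,
\end{equation}
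in the unknowns $(z,w)$. If this system has no solution, Problem~2 has no KKT point and is unbounded. If $(z,w)$ is a solution, weak duality shows that $v_0=f(z)-\sum_jw_j(a_j^\top z-b_j)$ is a lower bound for $v^\star$, and the first part of the proof applies.

The equations in \eqref{eq:dual} may be long, so we rewrite them using the binary tree in the proof of Lemma~\ref{lem:tree}. For each node $\nu$ and each variable in its bag, introduce a new unknown for the corresponding coordinate of the sum over the leaves below $\nu$. At a leaf $j$, this unknown equals a coordinate of $\nabla f_j(z)-w_ja_j$. At any other node, it equals the sum of the corresponding unknowns of the children. It is set to zero at the highest node whose bag contains the variable. Add to each bag the new unknowns of its node and of the children, and add $w_j$ to the bag of leaf $j$. This gives an equivalent system with $Cn$ inequalities and treewidth $O(\tau)$.
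\end{proof}

\begin{remark}
The same use of partial sums finds KKT multipliers for $z'$. It also finds a Farkas certificate when Problem~2 is infeasible. Both are solutions of linear systems of the form \eqref{eq:dual}, with $w_j=0$ imposed on the slack constraints in the first case and one more summed equation in the second.
\end{remark}

\section{Restrictions and Relaxation}\label{sec:restrict}
Problem~2 assumes that the cost is given as a sum of convex terms. This is no restriction when the Hessian is positive semidefinite and each of its nonzero entries couples two variables of a common bag. Symmetric Gaussian elimination, from the leaves of the decomposition to its root, then writes the Hessian as a sum of positive semidefinite matrices of rank one, each supported in a bag.

The restriction to linear constraints is essential for an exact answer. With the balls and second-order cones allowed in \cite{luo}, the minimizer need not be a rational function of the data. We can still obtain a bound that depends on a relative tolerance but not on the data.

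\begin{corollary}
Add to Problem~1 at most $n$ constraints of the form $\|Gz_i+g\|\le c^\top z_i+\gamma$, where $G$ has at most $d$ rows. Suppose that the cost is bounded below, and let $0<\varepsilon\le1$. Given a table of constants that depend only on $d$ and $\varepsilon$, one can do one of the following in $C(n\log_2(2/\varepsilon))^{O(d)}$ operations:
\begin{itemize}
\item establish that the problem is infeasible;
\item find a point whose cost is at most the optimal value, which satisfies the linear constraints exactly, and which satisfies $\|Gz_i+g\|\le(1+\varepsilon)(c^\top z_i+\gamma)$ for each added constraint.
\end{itemize}
\end{corollary}

\begin{proof}
For $0<\delta\le1$, Ben-Tal and Nemirovski \cite{bental} give a system of $O(\log(2/\delta))$ linear inequalities whose projection contains $\{\|(t_1,t_2)\|\le t_3\}$ and lies in $\{\|(t_1,t_2)\|\le(1+\delta)t_3\}$. Its auxiliary variables form a sequence of pairs, and each inequality involves only $t$ and at most two consecutive pairs. Write each added constraint as a chain of at most $d$ three-dimensional cone constraints. Replace each of these by the above system with $\delta=\varepsilon/(2d)$, so that $(1+\delta)^d\le1+\varepsilon$. Each system can be attached to the bag of its stage as a path of bags of size $O(d)$. Now apply Theorem~\ref{thm:main} to this relaxation.
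\end{proof}

Finally, the exponent in Theorem~\ref{thm:main} grows with the treewidth, because the number of copies in Lemma~\ref{lem:branch} is exponential in $D$. The theorem therefore does not settle Smale's problem for general linear programs.

\section{Implementation in Rational Arithmetic}\label{sec:impl}
The constants in our bounds are large, and the algorithm is not meant to compete with practical solvers. We therefore report no experiments. The remaining implementation question is whether the numbers stay short.

\begin{proof}[Proof of Theorem~\ref{thm:main}, length of the numbers]
After clearing denominators, we may assume that the data are integers, of total length $\ell\ge n$. Gaussian elimination can be carried out with numbers of polynomial length \cite{edmonds}, and so can the sign computations in Lemma~\ref{lem:patterns}. It suffices to bound the numbers that pass from one subroutine to another. These are the coefficients of the bundles and the coordinates of the inputs.

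New inequalities arise only in Lemma~\ref{lem:pool}. The inputs affect which pools are formed, but they do not enter the coefficients. Let $\beta_i$ bound the length of the integer coefficients at height $i$. Each generator in that lemma can be taken to be a vector of minors of the system defining its cone. This system has $Cn$ rows and columns. Outside $O(s)$ of its rows and columns, its entries come from the cost or are $0$ or $\pm1$. So a minor has length $O(s)\beta_{i-1}+\ell^{O(1)}$. Since $s=(kD+1)D\le\Lambda$, we obtain
\[
\beta_i\le O(\Lambda)\beta_{i-1}+\ell^{O(1)} .
\]
By \eqref{eq:height}, all coefficients have length $\ell^{O(1)}$.

The inputs at the root are $v_0$ or optimal values of QPs with such coefficients, so they have length $\ell^{O(1)}$. Suppose that the coordinates of all inputs at some height have length at most $\beta$. Branching passes inputs on unchanged. Thinning applies Lemma~\ref{lem:helly} in dimension at most $D$, which gives length at most $C\beta$.

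In the elimination step, each vector $u$ comes from linear systems in which the point $y$ enters only the right-hand side and at most one row. If Lemma~\ref{lem:small} returns a ray, we move along it by the amount by which the cost at its origin exceeds $v$, if any. Cramer's rule and the evaluation of the quadratic costs then give lifts of length $C\beta+\ell^{O(1)}$. Finally, Lemma~\ref{lem:helly} is applied in dimension at most $kD\le\Lambda$. The inputs at the next lower height therefore have length at most
\[
\Lambda^{O(1)}\big(\beta+\ell^{O(1)}\big).
\]
Inputs move only toward the leaves, so this growth occurs at most $H$ times. By \eqref{eq:height}, all inputs have length $\ell^{O(1)}$.

The minimizer $z'$ and the solution of \eqref{eq:dual} come from linear equations formed from the original data. They also have polynomial length, and so does $v_0$.
\end{proof}

\section{Conclusion and Future Work}
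We have shown that the linearly constrained convex QPs of optimal control can be solved in strongly polynomial time for every fixed number of states and inputs. The same is true of all convex QPs and linear programs of bounded treewidth. For these problems, the operation count of an exact solver can be bounded by a polynomial that is unaffected by degeneracy, conditioning, or nearness to infeasibility.

Two questions remain open. The first is whether the bound $Cn^{O(\tau)}$ can be improved to $Cn^{O(1)}$, or to one that is nearly linear in the horizon. The second is whether a practical method based on banded Newton steps, such as that of \cite{luo}, can be given a data-independent guarantee.

\begin{thebibliography}{99}\small
\bibitem{abgj} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig, \emph{Log-barrier interior point methods are not strongly polynomial}, SIAM J. Appl. Algebra Geom., 2 (2018), pp.~140--178.
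\bibitem{bach} E.~Bach, A.~E. Black, S.~Huiberts, and S.~Kafer, \emph{Beyond smoothed analysis: Analyzing the simplex method by-the-book}, arXiv:2510.21613, 2025.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{bendavid} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz, \emph{Agnostic online learning}, in Proc. COLT, 2009.
\bibitem{bental} A.~Ben-Tal and A.~Nemirovski, \emph{On polyhedral approximations of the second-order cone}, Math. Oper. Res., 26 (2001), pp.~193--205.
\bibitem{bentley} J.~L. Bentley and J.~B. Saxe, \emph{Decomposable searching problems I: Static-to-dynamic transformation}, J. Algorithms, 1 (1980), pp.~301--358.
\bibitem{bodlaender} H.~L. Bodlaender, \emph{A linear-time algorithm for finding tree-decompositions of small treewidth}, SIAM J. Comput., 25 (1996), pp.~1305--1317.
\bibitem{bh} H.~L. Bodlaender and T.~Hagerup, \emph{Parallel algorithms with optimal speedup for bounded treewidth}, SIAM J. Comput., 27 (1998), pp.~1725--1746.
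\bibitem{clarkson} K.~L. Clarkson, \emph{Las Vegas algorithms for linear and integer programming when the dimension is small}, J. ACM, 42 (1995), pp.~488--499.
\bibitem{cslov} J.~Cslovjecsek, F.~Eisenbrand, M.~Pilipczuk, M.~Venzin, and R.~Weismantel, \emph{Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity}, in Proc. ESA, 2021.
\bibitem{cui} B.~Cui, H.~Li, and X.~Miao, \emph{Extending Tardos's theorem to separable convex quadratic programming}, arXiv:2610.07465, 2026.
\bibitem{dadush} D.~Dadush, Z.~K. Koh, B.~Natura, N.~Olver, and L.~A. V\'egh, \emph{A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column}, in Proc. STOC, 2024.
\bibitem{dong} S.~Dong, Y.~T. Lee, and G.~Ye, \emph{A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path}, in Proc. STOC, 2021.
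\bibitem{edmonds} J.~Edmonds, \emph{Systems of distinct representatives and linear algebra}, J. Res. Nat. Bur. Standards Sect. B, 71B (1967), pp.~241--245.
\bibitem{frank} M.~Frank and P.~Wolfe, \emph{An algorithm for quadratic programming}, Naval Res. Logist. Quart., 3 (1956), pp.~95--110.
\bibitem{gartner} B.~G\"artner, \emph{A subexponential algorithm for abstract optimization problems}, SIAM J. Comput., 24 (1995), pp.~1018--1035.
\bibitem{gu} Y.~Gu, Z.~Song, and L.~Zhang, \emph{Faster algorithms for structured linear and kernel support vector machines}, in Proc. ICLR, 2025.
\bibitem{haussler} D.~Haussler and E.~Welzl, \emph{$\varepsilon$-nets and simplex range queries}, Discrete Comput. Geom., 2 (1987), pp.~127--151.
\bibitem{kalai} G.~Kalai, \emph{A subexponential randomized simplex algorithm}, in Proc. STOC, 1992.
\bibitem{klee} V.~Klee and G.~J. Minty, \emph{How good is the simplex algorithm?}, in Inequalities III, Academic Press, 1972, pp.~159--175.
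\bibitem{littlestone} N.~Littlestone, \emph{Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm}, Mach. Learn., 2 (1988), pp.~285--318.
\bibitem{luo} D.~Luo, Y.~Yu, M.~Fazel, and B.~A\c{c}{\i}kme\c{s}e, \emph{Newton-PIPG: A fast hybrid algorithm for quadratic programs in optimal control}, arXiv:2503.22131, 2025.
\bibitem{msw} J.~Matou\v{s}ek, M.~Sharir, and E.~Welzl, \emph{A subexponential bound for linear programming}, Algorithmica, 16 (1996), pp.~498--516.
\bibitem{megiddo83} N.~Megiddo, \emph{Towards a genuinely polynomial algorithm for linear programming}, SIAM J. Comput., 12 (1983), pp.~347--353.
\bibitem{megiddo84} N.~Megiddo, \emph{Linear programming in linear time when the dimension is fixed}, J. ACM, 31 (1984), pp.~114--127.
\bibitem{smale} S.~Smale, \emph{Mathematical problems for the next century}, Math. Intelligencer, 20 (1998), pp.~7--15.
\bibitem{tardos} \'E.~Tardos, \emph{A strongly polynomial algorithm to solve combinatorial linear programs}, Oper. Res., 34 (1986), pp.~250--256.
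\bibitem{vegh} L.~A. V\'egh, \emph{A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives}, SIAM J. Comput., 45 (2016), pp.~1729--1761.
\bibitem{wang} Y.~Wang and S.~Boyd, \emph{Fast model predictive control using online optimization}, IEEE Trans. Control Syst. Technol., 18 (2010), pp.~267--278.
\bibitem{wright} S.~J. Wright, \emph{Interior point methods for optimal control of discrete time systems}, J. Optim. Theory Appl., 77 (1993), pp.~161--187.
\end{thebibliography}

\end{document}
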